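# Edge Splitting Before the Collective Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandwidth optimal allgather algorithms remove the switches of a network by edge splitting, and they choose the splitting after the participants and shard sizes are known. We ask how much is lost when it is chosen once, in advance. We consider Eulerian topologies and the bandwidth runtime of collectives that run one at a time.

If the group of participants is fixed, nothing is lost. One integral splitting, computable in strongly polynomial time, is optimal for allgather and reduce-scatter with every vector of shard sizes. If the group may vary, the supremum of the loss over all topologies is exactly a factor of 2, even for equal shards. We also characterize the families of groups that never incur a loss. For gather with arbitrary sizes, the loss is unbounded even when the root is fixed. On bidirectional topologies, one splitting serves any two groups, and the worst-case loss over all groups lies between 4/3 and 2.

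## 1 Introduction

This section sets up the question. §1.1 recalls the optimal runtime of allgather. §1.2 defines the price of fixing a logical topology in advance and states our answers. §1.3 works through a network with one switch, on which the known rules for edge splitting can make the wrong choice.

### 1.1 Allgather Runtime

We use the model of Zhao and Krishnamurthy [1]. A topology is a connected digraph $G=(V=V_s\cup V_c,E)$ with switches $V_s$, compute nodes $V_c$, and integer link bandwidths. It is assumed to be *Eulerian*: ingress and egress bandwidth agree at every node. They then agree for every set $X\subseteq V$, and we write $d_G(X)$ for their common value. A topology is *bidirectional* if opposite links have equal bandwidth.

A *group* is a set $K\subseteq V_c$ of at least two nodes. A *request* $(K,x)$ gives each $u\in K$ a shard of size $x_u\ge0$, not all zero, and asks that every member of $K$ receive all shards. Nodes outside $K$ may forward data. Write $x(A)=\sum_{u\in A}x_u$. The optimal bandwidth runtime is

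$$T_G(K,x)=\max_{X\subseteq V,\;X\cap K\ne\emptyset}\frac{x(K\setminus X)}{d_G(X)},\tag{1}$$

where $0/0=0$. This was proved for equal shards in [1, 2] and for arbitrary shards by Yang [3, Theorem 3.1]. To apply these results to a group, regard the non-members as switches.

Broadcast is the case of one nonzero shard. Reduce-scatter and reduce are obtained by reversing an allgather on the transposed topology, which has the same cut values. Everything we prove about (1) therefore applies to them as well.

### 1.2 Static Unwinding

To *split off* an amount $\mu$ from links $(u,w),(w,t)$ at a switch $w$ is to lower both bandwidths by $\mu$ and raise that of $(u,t)$ by $\mu$. Loops are deleted. An *unwinding* of $G$ is a topology $H$ on $V_c$ obtained by splitting until all switches are isolated. It is *integral* if all amounts are integers. An integral unwinding replaces each switch by a patch panel, which connects every incoming unit of bandwidth to one outgoing unit.

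Splitting preserves the Eulerian property and never increases a cut, so $T_H\ge T_G$. The *price* of $H$ on a set of requests is the supremum of $T_H(K,x)/T_G(K,x)$ over that set. We call $H$ *lossless on $K$* if its price is 1 on all requests with group $K$.

Our lower bounds allow fractional amounts. They thus cover every logical topology formed by reserving paths through the switches, since the unreserved bandwidth can always be split off too.

The algorithms of [1, 2, 3] compute a lossless unwinding for one given request. Shard sizes and groups can change from call to call, however, while reserved routes and optical circuits are costly to change. We ask whether the unwinding can be fixed first, so that only the trees on top of it depend on the request. The answer depends on what is known in advance.

| Known in advance | Free to vary | Worst-case price of the best unwinding |
|---|---|---|
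| The allgather group | Shard sizes | 1 (Theorem 4) |
| Only the topology | Group and shard sizes | Exactly 2 (Theorem 8) |
| The root of a gather | Message sizes | Unbounded (Theorem 11) |

### 1.3 A Conflict at One Switch

Let $Q$ have compute nodes $a,b,s,s'$ and one switch $w$. Its links, all of bandwidth 1, are

$$a\to w\to b,\qquad b\to s\to w\to s'\to a,\qquad a\to b,\qquad b\to a.$$

There are two link-disjoint paths from $a$ to $b$. Checking the subsets of $\{s,s',w\}$ then shows that the only cuts of value 1 are $\{s\}$, $\{s'\}$ and their complements. All other nontrivial cuts have value at least 2.

An unwinding $H$ of $Q$ is described by one number $\theta\in[0,1]$. It gives bandwidth $\theta$ to the logical links $s\to b$ and $a\to s'$, and $1-\theta$ to $s\to s'$ and $a\to b$. Thus

$$d_H(\{s,s'\})=1+\theta,\qquad d_H(\{s,b\})=2-\theta.\tag{2}$$

The choice $\theta=0$ is optimal for equal shards on all four nodes. It is also the only choice that preserves the maxflow between every two compute nodes. Now give $s$ and $s'$ shards of size 1, and give $a$ and $b$ empty shards. This request takes time 1 in $Q$ and time 2 when $\theta=0$. So neither optimizing for equal shards nor preserving all pairwise maxflows guarantees optimality for other shard sizes.

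We will see that $\theta=1$ is lossless on the full group. That choice halves the bandwidth available to the group $\{a,b\}$, so two groups can be in conflict.

## 2 Unwinding Design

The development has four parts.

- §2.1 expresses the bandwidth that each cut must keep as a set function, and shows when such a function survives edge splitting.
- §2.2 finds one function that accounts for all shard sizes on a group.
- §2.3 determines which families of groups can always share a lossless unwinding.
- §2.4 finds the price of serving all groups.

Gather and allreduce are treated in Appendices A and B. The proofs are in Appendix C.

Several earlier systems remove switches. TACCL [4] substitutes preset patterns, which can lose bandwidth. ForestColl [1, 2] and Yang [3] split optimally once the demand is given, and MCCL [5] adjusts switch removal to obtain shallower trees. We know of no earlier result giving one unwinding that is optimal for all shard sizes, or a tight price when the group is unknown.

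Our positive results use classical tools. The proof of Lemma 1 is the tight-set argument behind the Eulerian splitting theorem of Frank [6] and Jackson [7], stated for the skew-supermodular functions used in connectivity augmentation [8]. Lemma 2 follows the pattern of splitting proofs of the Karzanov–Lomonosov locking theorem; see [14]. Monotone requirements and their symmetrizations appear in [9, 10]. Extreme sets go back to Watanabe and Nakamura [11], and Cen et al. [13] use a version with terminals to preserve Steiner connectivity. What we add on this side is the identification of a single requirement that controls every shard vector.

It is known that all terminal cuts cannot be preserved within a constant factor [15, 16]. Those bounds concern arbitrary cuts, which need not be bottlenecks of any allgather. The lower bound in §2.4 needs a different construction.

**Notation.** For disjoint $A,B$, let $\gamma_D(A,B)$ be half the total bandwidth between $A$ and $B$ in $D$, counting both directions. If $D$ is Eulerian, then $d_D(X)=\gamma_D(X,V\setminus X)$, so $d_D$ is the cut function of an undirected graph. We write $\lambda_D(A,B)$ for the maxflow from $A$ to $B$. A set $X$ *divides* $K$ if $X\cap K$ and $K\setminus X$ are both nonempty. When the group $K$ is clear, we put

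$$f_D(A)=\min\{d_D(X):X\cap K=A\}\qquad(A\subseteq K).$$

This function is symmetric and submodular, and one maxflow evaluates it.

### 2.1 Cut Requirements

A *requirement* is an integer function $p$ on node sets with the following properties. It depends only on $X\cap V_c$, takes equal values on complementary sets, and has $p(\emptyset)=0$. It is also *skew-supermodular*: for all $X,Y$,

$$p(X)+p(Y)\le\max\{\,p(X\cap Y)+p(X\cup Y),\;\;p(X\setminus Y)+p(Y\setminus X)\,\}.\tag{3}$$

A topology $D$ *covers* $p$ if $d_D(X)\ge p(X)$ for every set $X$ of its nodes.

**Lemma 1.** *Let $D$ be Eulerian with integer bandwidths, and let $D$ cover a requirement $p$. For every link $(w,t)$ leaving a switch, there is a link $(u,w)$ such that splitting off one unit of the pair keeps $p$ covered. Hence some integral unwinding of $D$ covers $p$.*

A bidirectional topology has enough freedom to protect two requirements at once, even when their maximum violates (3).

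**Lemma 2.** *Let $D$ be bidirectional with integer bandwidths, and let $D$ cover requirements $p_1$ and $p_2$. Then some bidirectional unwinding with half-integral amounts covers both.*

### 2.2 One Group

Fix a group $K$. Suppose $\emptyset\ne B\subseteq A\subsetneq K$. Whatever the shard sizes, $B$ must receive at least as much data from outside as $A$ does. So a cut around $A$ never needs more bandwidth than the cheapest cut around $B$. This suggests the function

$$h(A)=\min_{\emptyset\ne B\subseteq A}f_G(B)=\min_{v\in A}\lambda_G(v,K\setminus A)\qquad(\emptyset\ne A\subsetneq K),$$

which does not involve shard sizes. Either side of a cut can be the receiving side, so we define

$$p_K(X)=\max\{h(X\cap K),\,h(K\setminus X)\}\tag{4}$$

when $X$ divides $K$, and $p_K(X)=0$ otherwise.

**Proposition 3.** *The function $p_K$ is a requirement, and $G$ covers it. Every unwinding that covers $p_K$ is lossless on $K$.*

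Together with Lemma 1, this gives our first main result.

**Theorem 4.** *For every Eulerian topology $G$ and group $K$, there is an integral unwinding $H$ such that*

$$T_H(K,x)=T_G(K,x)\quad\text{for every shard vector }x.$$

*Algorithm 1 finds it in strongly polynomial time.*

To split many units at a time, define the *deficiency* of a topology $D$ as $\Delta(D)=\max_X\,(p_K(X)-d_D(X))$. It is nonnegative, and it is zero exactly when $D$ covers $p_K$. The algorithm tries the largest possible split and then reduces the amount by the resulting deficiency, a standard device (see [13, §2.1]).

> **Algorithm 1: Unwind for All Shard Sizes**
>
> **Input:** an Eulerian topology $G$ and a group $K$.
>
> 1. Set $D\leftarrow G$.
> 2. For each switch $w$, and for each pair of links $(u,w),(w,t)$ of $D$:
>    - Let $m$ be the smaller of their two current bandwidths.
>    - Let $D'$ be the result of splitting off $m$ units of the pair in $D$.
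>    - Split off $m-\Delta(D')$ units of the pair in $D$.
> 3. Delete the isolated switches and return $D$.

In the example of §1.3, the algorithm returns $\theta=1$ for the full group.

### 2.3 Several Groups

Call a family $\mathcal K$ of groups *compatible* if every Eulerian topology whose compute nodes include $\bigcup\mathcal K$ has an unwinding that is lossless on every member of $\mathcal K$. A single group is compatible by Theorem 4. There are only two other ways to be compatible.

**Theorem 5.** *A nonempty family $\mathcal K$ is compatible if and only if one of the following holds:*

- *(a) it has one member;*
- *(b) all its members have two nodes;*
- *(c) its union has at most three nodes.*

*For any other family, there is an Eulerian topology with one switch on which every unwinding has price at least $4/3$ for the requests on $\mathcal K$.*

The obstruction is always the network $Q$ with leaves attached, and it relies on one-way links. Lemma 2 gives more when links are bidirectional.

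**Theorem 6.** *Let $G$ be bidirectional. For any two groups, some bidirectional half-integral unwinding is lossless on both. For any one group, some such unwinding is lossless on that group and also preserves the maxflow between every two compute nodes.*

The second unwinding is also optimal for broadcast and reduce on every other group, because their runtimes depend only on pairwise maxflows.

### 2.4 All Groups

When no group is known in advance, a natural choice is to preserve pairwise maxflows. The following theorem says that this is possible.

**Theorem 7 (Frank [6], Jackson [7]).** *Every Eulerian topology $G$ has an integral unwinding $H$ with $\lambda_H(u,v)=\lambda_G(u,v)$ for all distinct $u,v\in V_c$.*

It follows easily that this unwinding has price at most 2. Our second main result is that no method guarantees a smaller constant, even with fractional splitting.

**Theorem 8.**

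- *(a) The unwinding of Theorem 7 has price at most 2 on the set of all requests.*
- *(b) For every $n\ge1$, there is an Eulerian topology with $N=2^{n+1}$ compute nodes on which every unwinding has price at least*
$$\frac{2n}{n+1}=2-\frac{2}{\log_2N}.$$
*Groups of three nodes suffice, and every switch has two ingress and two egress links.*
- *(c) For every $\varepsilon>0$, there are an Eulerian topology and pairwise disjoint groups such that every unwinding is slower by a factor of at least $2-\varepsilon$ for equal-shard allgather on one of the groups.*

One conflict like (2) costs only $4/3$. To approach 2, we make conflicts accumulate. We build a network between two ends that behaves like a link, except that serving a group inside it reduces the bandwidth between the ends. Two such networks then become the outer links of a larger one. The group inside the larger network must make up for their losses, and it can do so only by taking still more bandwidth from its own ends.

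Formally, we define a *cell* $L_j(a,b;c)$ of level $j$, with ends $a,b$ and scale $c$. At level 0, it is a bidirectional link of bandwidth $c$. For $j\ge1$, it has new compute nodes $s,s'$ and new switches $w,w'$, and it consists of:

- links $s\to w$, $b\to w$, $w\to s'$, $w\to a$, each of bandwidth $c/2$;
- links $s'\to w'$, $a\to w'$, $w'\to s$, $w'\to b$, each of bandwidth $c/2$;
- two subcells $L_{j-1}(a,s;c/2)$ and $L_{j-1}(s',b;c/2)$.

The topology $G_n$ is a cell $L_n(a,b;2^n)$ together with one more bidirectional link of bandwidth $2^n$ between its ends. Each cell of positive level contributes the request

$$K=\{s,s',a\},\qquad x_s=x_{s'}=c,\qquad x_a=0.\tag{5}$$

We show that an unwinding of price $\rho$ loses a further fraction $2/\rho-1$ of the end-to-end bandwidth at every level. The total loss cannot exceed 1, which gives (b).

This construction uses one-way links. For bidirectional topologies we have a weaker bound, along with an example showing that Theorem 6 does not extend to three groups.

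**Proposition 9.** *There is a bidirectional topology with three groups on which no unwinding is simultaneously lossless. There is also a bidirectional topology on which every unwinding has price at least $4/3$.*

## 3 Runtime Analysis

This section bounds the work done by Algorithm 1. We count maxflow computations and do not try to optimize the exponent.

**Deficiency.** A nonempty proper subset $A$ of $K$ is *extreme* for a function $f$ if $f(B)>f(A)$ for every nonempty $B\subsetneq A$. The extreme sets of a symmetric submodular function form a laminar family, so there are fewer than $2|K|$ of them. Nagamochi [12] finds them all with $O(|K|^3)$ evaluations of $f$.

By (4) and symmetry,

$$\Delta(D)=\max\Big\{0,\ \max_{\emptyset\ne A\subsetneq K}\big(h(A)-f_D(A)\big)\Big\}.$$

Given $A$, let $B$ be an inclusion-minimal minimizer of $f_D$ among the nonempty subsets of $A$. Then $B$ is extreme for $f_D$, and we have $f_D(B)\le f_D(A)$ and $h(B)\ge h(A)$. It therefore suffices to examine the extreme sets of $f_D$. Each value of $h$ costs at most $|K|$ maxflows in $G$, so computing $\Delta(D)$ takes $O(|K|^3)$ maxflows.

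**Edge Splitting.** Each switch has at most $|V|^2$ pairs of links. The total is $O(|V_s||V|^2|K|^3)$ maxflows, each on at most $|V|$ nodes. All bandwidths remain integers bounded by the total bandwidth of $G$. With a strongly polynomial maxflow routine, the algorithm is strongly polynomial.

## A Gather

In allgather, every sender is also a receiver, and both constants above depend on this. In a gather, each compute node $u$ sends $x_u$ data to a single root $v$. By the maxflow-mincut theorem, the optimal bandwidth runtime in $D$ is

$$\max_{S\not\ni v}\ x(S\cap V_c)/d_D(S).$$

We define the price of an unwinding as before. For one given vector $x$, price 1 is attained by reserving the paths of an optimal flow.

To treat all vectors, we use a known lower bound for cut sparsifiers. Let $G_0$ be an undirected capacitated graph with terminal set $R$. Let $f(A)$ be the value of a minimum cut separating $A$ from $R\setminus A$. A *cut sparsifier of quality $\rho$* is a weighted graph on $R$ whose cut function lies between $f$ and $\rho f$.

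**Theorem 10 (Charikar et al. [15]; Makarychev and Makarychev [16]).** *For every $\rho$, there is a graph with terminals that has no cut sparsifier of quality $\rho$.*

The capacities may be taken to be integers, since scaling and rounding change the quality by at most a constant factor. A product construction turns the cuts of such a graph into bottlenecks of gathers to one common root.

**Theorem 11.** *For every $\rho$, there are a bidirectional topology and a root $v$ such that every unwinding has price at least $\rho$ on the gathers to $v$ with arbitrary message sizes.*

Reversing all communication gives the same statement for scatter.

## B Allreduce

An unwinding from Theorem 4 preserves the runtime of reduce-scatter followed by allgather, for any division of the data into shards. That algorithm is not always an optimal allreduce. For a group $K$, define

$$\Phi_D(K)=\min_{\Pi}\frac{\sum_{A\in\Pi}f_D(A)}{2(|\Pi|-1)},$$

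where $\Pi$ ranges over the partitions of $K$ into at least two parts.

**Theorem 12 (Yang [3, Theorem 4.2]).** *Let $D$ be bidirectional, and suppose that nodes outside $K$ only forward. Among schedules that add and copy slices of data without coding across slices, the optimal bandwidth runtime of an allreduce of size $M$ on $K$ is $M/\Phi_D(K)$.*

We show that this optimum can be protected by a single requirement. Lemma 2 then combines it with $p_K$.

**Theorem 13.** *Let $G$ be bidirectional, and let $K,K'$ be groups, possibly equal. Some bidirectional unwinding $H$ with rational amounts is lossless on $K$ and has $\Phi_H(K')=\Phi_G(K')$.*

Taking $K=K'$, one logical topology is optimal on that group for broadcast, reduce, allgather and reduce-scatter with arbitrary sizes, and for allreduce in the model of Theorem 12.

We leave two questions open.

1. What is the worst-case price of serving all groups on bidirectional topologies? We prove only that it lies in $[4/3,2]$.
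2. On Eulerian topologies with $N$ compute nodes, can one always achieve price $2-\Omega(1/\log N)$?

## C Proofs

We begin with a fact used in both splitting lemmas. Splitting off $\mu$ from $(u,w),(w,t)$ lowers $d(X)$ by $\mu$ if $X$ separates $w$ from both $u$ and $t$. It leaves all other cuts unchanged. By symmetry, it suffices to consider sets that do not contain $w$.

**Claim.** *Let an Eulerian topology cover a requirement $p$, and let $(w,t)$ be a link leaving a switch. Call $X$ tight if $t\in X$, $w\notin X$ and $d(X)=p(X)$. Let $Z$ be the union of all tight sets, with $Z=\emptyset$ if there are none. Then $\gamma(\{w\},Z)\le d(\{w\})/2$.*

*Proof.* Let $X,Y$ be tight. The link $(w,t)$ joins $V\setminus(X\cup Y)$ to $X\cap Y$, so

$$\begin{aligned}p(X)+p(Y)&=d(X\setminus Y)+d(Y\setminus X)+2\gamma\big(X\cap Y,\,V\setminus(X\cup Y)\big)\\&>p(X\setminus Y)+p(Y\setminus X).\end{aligned}$$

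By (3), the covering property, and submodularity of $d$,

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\le d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y).$$

The two ends are equal, so $X\cup Y$ is tight. Thus $Z$ is tight if it is nonempty. As $w$ is a switch,

$$d(Z)=p(Z)=p(Z\cup\{w\})\le d(Z\cup\{w\})=d(Z)+d(\{w\})-2\gamma(\{w\},Z).$$

The claim follows. ∎

### Proof of Lemma 1

If $Z$ is nonempty, it contains $t$. If it also contained the tail of every link entering $w$, then $\gamma(\{w\},Z)>d(\{w\})/2$, contrary to the claim. So there is a link $(u,w)$ with $u\notin Z$. Such a link also exists when $Z$ is empty, because $D$ is Eulerian.

Every set containing $u,t$ but not $w$ is then not tight, and has slack at least 1. Splitting off one unit therefore keeps $p$ covered. Each split reduces the total bandwidth, so repetition isolates all switches. ∎

### Proof of Lemma 2

Replace each pair of opposite links of bandwidth $b$ by $2b$ parallel undirected edges. Each edge represents half a unit in both directions. Splitting a pair of edges at $w$ lowers each value $d(X)$ by 0 or 1. Thus $d$ stays integral, and $w$ always has an even number $2k$ of edges, where $k=d(\{w\})$.

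Suppose $k\ge1$, and fix an edge $e=wt$. Let $Z_i$ be the set given by the claim for $p_i$. At most $k$ edges join $w$ to $Z_i$, and $e$ is among them if $Z_i$ is nonempty. So at most $k-1$ edges other than $e$ join $w$ to $Z_i$.

There are $2k-1$ edges at $w$ other than $e$. One of them therefore ends outside $Z_1\cup Z_2$. Splitting it with $e$ keeps both requirements covered. Repeat until all switches are isolated. ∎

### Proof of Proposition 3

If $X$ divides $K$, then $d_G(X)\ge f_G(X\cap K)\ge h(X\cap K)$. The same holds for its complement. Hence $G$ covers $p_K$.

To prove (3), consider the four *corners* $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $V\setminus(X\cup Y)$. For a symmetric function, the right side of (3) is the larger of the two sums over opposite corners. So (3) is unaffected by complementing $X$ or $Y$.

*Case 1: some corner misses $K$.* After complementing, assume that this corner is $X\cap Y$. Then $X\setminus Y$ and $X$ have the same intersection with $K$, and so do $Y\setminus X$ and $Y$. This proves (3). The argument applies to any symmetric function that depends only on $X\cap K$.

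*Case 2: all corners meet $K$.* After complementing, assume $p_K(X)=h(X\cap K)$ and $p_K(Y)=h(Y\cap K)$. Passing to a nonempty subset cannot decrease $h$. Thus $p_K(X\setminus Y)\ge p_K(X)$ and $p_K(Y\setminus X)\ge p_K(Y)$, which proves (3).

Now let $H$ cover $p_K$. Fix $x$, and let $X\subseteq V_c$ divide $K$. By the definition of $h$, there is $Y\subseteq V$ with $\emptyset\ne Y\cap K\subseteq X\cap K$ and $d_G(Y)=h(X\cap K)\le d_H(X)$. Therefore

$$x(K\setminus X)\le x(K\setminus Y)\le T_G(K,x)\,d_G(Y)\le T_G(K,x)\,d_H(X).$$

Sets containing all of $K$ contribute zero to (1). So $T_H(K,x)\le T_G(K,x)$. ∎

### Proof of Theorem 4

By Proposition 3, it suffices to show that Algorithm 1 keeps $p_K$ covered and isolates every switch.

Suppose $D$ covers $p_K$ before a step. The trial split lowers each affected cut by exactly $m$, and the other cuts remain covered. Hence $0\le\Delta(D')\le m$, and $m-\Delta(D')$ is the largest amount that keeps $p_K$ covered. This amount is an integer.

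After the step, either one link of the pair has bandwidth zero, or some set $X$ with $d_D(X)=p_K(X)$ separates $w$ from $u$ and $t$. Both conditions persist while $w$ is processed, because splitting at $w$ adds no link at $w$ and increases no cut. So when all pairs at $w$ have been processed, none can be split further. By Lemma 1, $w$ is then isolated. The runtime was bounded in §3. ∎

### Proof of Theorem 5

$\Leftarrow$: Case (a) is Theorem 4. Case (b) follows from Theorem 7, since $T_D(\{u,v\},x)=\max\{x_u,x_v\}/\lambda_D(u,v)$.

In case (c), let $U=\bigcup\mathcal K$ and put $p(X)=\min\{d_G(Y):Y\cap U=X\cap U\}$. Since $|U|\le3$, some corner of any two sets misses $U$. Case 1 above shows that $p$ is a requirement, and $G$ covers it. Lemma 1 gives an unwinding that preserves the minimum cut for every bipartition of $U$. These values determine (1) for every group in $\mathcal K$.

$\Rightarrow$: Suppose that (a), (b) and (c) all fail. Let $K'$ be a largest member of $\mathcal K$, so $|K'|\ge3$. There is another member $K$ with $|K\cup K'|\ge4$. Indeed, any other member works if $|K'|\ge4$, and otherwise some member is not contained in $K'$.

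Choose three distinct nodes as follows.

- Take $z'\in K'\setminus K$.
- Take $z\in K'\setminus\{z'\}$ such that $|K\setminus\{z\}|\ge2$. This is automatic if $|K|\ge3$. If $|K|=2$, then $|K'\setminus K|\ge2$, and we take $z$ outside $K$.
- Take $y\in K\setminus\{z\}$.

Attach every node of $\bigcup\mathcal K$ to the network $Q$ as a leaf, using a bidirectional link of bandwidth 2. Attach $z$ to $s$, $z'$ to $s'$, $y$ to $b$, and all others to $a$. The only nontrivial cuts of value less than 2 are $\{s,z\}$, $\{s',z'\}$ and their complements. Each has value 1.

Consider two requests, each of total size 2.

- On $K'$, set $x_z=x_{z'}=1$.
- On $K$, set $x_y=x_z=1$ if $z\in K$, and set $x_y=2$ otherwise.

Neither request needs more than one unit of data to cross a cut of value 1 in either direction. So both have runtime at most 1 in the original topology.

Now consider an unwinding with parameter $\theta$, and keep each leaf on the same side of a cut as its neighbor. In the first request, both units must leave $\{s,s'\}$, because $K'$ has a third member. In the second, both units must leave $\{s,b\}$, because $K$ has a member attached to $a$. By (2), the price is at least

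$$\max\Big\{\frac2{1+\theta},\frac2{2-\theta}\Big\}\ge\frac43.\qquad∎$$

### Proof of Theorem 6

For two groups, apply Lemma 2 to their requirements (4), and use Proposition 3.

For the second statement, define

$$p_\lambda(X)=\max\{\lambda_G(u,v):u\in X\cap V_c,\ v\in V_c\setminus X\},$$

with the maximum of an empty set equal to 0. This function is skew-supermodular [8], and $G$ covers it. An unwinding that covers it preserves all pairwise maxflows. Apply Lemma 2 to $p_K$ and $p_\lambda$. ∎

### Proof of Theorem 8

**(a)** Let $\ell$ be the smallest maxflow between two members of $K$. It is the same in $G$ and $H$. Every cut dividing $K$ has value at least $\ell$, so $T_H(K,x)\le x(K)/\ell$. Some cut of $G$ dividing $K$ has value exactly $\ell$, and one of its sides holds at least half of the data. So $T_G(K,x)\ge x(K)/(2\ell)$.

**(b)** Every cell is Eulerian on its own. The topology $G_n$ has integer bandwidths and $2+2(2^n-1)=2^{n+1}$ compute nodes. Throughout the proof, we keep parallel links from different cells separate.

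*Step 1: every cell of scale $c$ carries a flow of value $c$ between its ends, in either direction.* This is clear at level 0. At a higher level, send $c/2$ along $a\to w'\to b$. Send another $c/2$ through the first subcell to $s$, along $s\to w\to s'$, and through the second subcell to $b$. The opposite direction follows because the cell is Eulerian.

*Step 2: every cell $L_j(a,b;c)$ in $G_n$ has a bypass, meaning a flow of value $c$ from $b$ to $a$ that uses none of its links.* The outermost cell has the extra direct link. Within any cell, the subcell with ends $a,s$ has the bypass $s\to w\to a$. The subcell with ends $s',b$ has the bypass $b\to w\to s'$.

*Step 3: request (5) has runtime at most 1 in $G_n$.* By (1), it suffices to show

$$\lambda(s,s')\ge c,\qquad\lambda(\{s,s'\},a)\ge2c.\tag{6}$$

For the first inequality, send $c/2$ along $s\to w\to s'$. Send another $c/2$ through the first subcell to $a$, along $a\to w'\to b$, and through the second subcell to $s'$.

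For the second, send $c$ from $s$ to $a$, half through the first subcell and half along $s\to w\to a$. Send $c$ from $s'$ to $b$, half through the second subcell and half along $s'\to w'\to b$. Then continue from $b$ to $a$ along the bypass. These flows share no link.

*Step 4: the loss accumulates.* Let $H$ be an unwinding of finite price $\rho$ on the requests (5). No two switches are adjacent, so $H$ consists of an unwinding of each switch separately. For a cell $L$, let $\kappa(L)$ be the minimum cut between its ends, counting only the links of $H$ that come from $L$ and its subcells. At level 0, $\kappa(L)=c$.

Let $L$ have positive level and subcells $L',L''$. For some $\alpha,\alpha'\in[0,c/2]$, its two switches are replaced by the following logical links.

| Switch | Links | Bandwidth | Links | Bandwidth |
|---|---|---|---|---|
| $w$ | $s\to a$, $\;b\to s'$ | $\alpha$ | $s\to s'$, $\;b\to a$ | $c/2-\alpha$ |
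| $w'$ | $s'\to b$, $\;a\to s$ | $\alpha'$ | $s'\to s$, $\;a\to b$ | $c/2-\alpha'$ |

Put all of $L'$ on one side of a cut and all of $L''$ on the other. The only links of $L$ leaving the first side are $s\to s'$ and $a\to b$. Hence

$$\kappa(L)\le c-\alpha-\alpha'.\tag{7}$$

Next, take the side containing $s$ of a minimum cut between the ends of $L'$. Take also the side containing $s'$ of a minimum cut between the ends of $L''$. Let $X$ be their union. It contains neither $a$ nor $b$, so no link from outside $L$ touches it. Therefore

$$d_H(X)=\alpha+\alpha'+\kappa(L')+\kappa(L'').$$

In request (5), $2c$ units of data must leave $X$. By Step 3, they must do so within time $\rho$. Thus

$$\alpha+\alpha'+\kappa(L')+\kappa(L'')\ge2c/\rho.\tag{8}$$

Put $\eta=2/\rho-1$. Combining (7) and (8) gives

$$\kappa(L)\le\kappa(L')+\kappa(L'')-\eta c.$$

The subcells have scale $c/2$. By induction, a cell of level $j$ has $\kappa(L)\le c(1-j\eta)$. The outermost cell has $\kappa\ge0$, so $n\eta\le1$. Equivalently, $\rho\ge2n/(n+1)$.

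**(c)** Fix an integer $m\ge1$. For each cell of positive level in $G_n$, attach $m$ new leaves to $s$, $m$ to $s'$, and one to $a$. Use bidirectional links of bandwidth $2c$. These $2m+1$ leaves form the group of the cell, so the groups are pairwise disjoint. Give every member a shard of size $c/(m+1)$.

No cut has to carry more than $2mc/(m+1)\le2c$ data. Cuts that separate a member from its neighbor are therefore harmless. Among the remaining cuts, those separating $s$ from $s'$ have to carry at most $c$, and all others that divide the group separate $\{s,s'\}$ from $a$. By (6), the runtime is at most 1.

In Step 4, keep each leaf on the same side as its neighbor. The data that must leave $X$ is now $2mc/(m+1)$. The same induction, with $\rho(m+1)/m$ in place of $\rho$, gives

$$\rho\ge\frac{m}{m+1}\cdot\frac{2n}{n+1}.$$

Take $m$ and $n$ large. ∎

### Proof of Proposition 9

All links in both examples are bidirectional.

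For the first, join a switch to $v$ with bandwidth 2 and to each of $u_1,u_2,u_3$ with bandwidth 1. On the group $\{u_i,u_j,v\}$, the request $x_{u_i}=x_{u_j}=1$, $x_v=0$ has runtime 1. An unwinding that is lossless on all three groups must have $d_H(\{u_i,u_j\})=2$ for each pair. Every $u_i$ then has egress bandwidth 1, and none of it goes to another $u_j$. This gives $v$ ingress bandwidth 3, which is impossible.

For the second, join a switch $w$ to $t$ with bandwidth 2. For $i=1,\dots,4$, join $u_i$ to both $w$ and $v$ with bandwidth 1. On $\{t,u_i,v\}$, consider the request $x_t=x_{u_i}=2$, $x_v=0$.

We have $\lambda(t,u_i)\ge2$, using the paths $t,w,u_i$ and $t,w,u_j,v,u_i$ for some $j\ne i$. We also have $\lambda(\{t,u_i\},v)\ge4$: one unit goes directly from $u_i$ to $v$, and three go through $w$ and the other nodes $u_j$. So the runtime is at most 1.

In an unwinding, put $q_i=\gamma_H(\{t\},\{u_i\})$. Then $d_H(\{t\})=q:=\sum_iq_i\le2$ and $d_H(\{u_i\})\le2$. Choose $i$ with $q_i\ge q/4$. Then

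$$d_H(\{t,u_i\})\le q+2-2q_i\le2+q/2\le3.$$

Four units must cross this cut, so the price is at least $4/3$. ∎

### Proof of Theorem 11

Take a graph $G_0$ with terminals $R$ that has no cut sparsifier of quality $2\rho$. Regard it as a bidirectional topology with compute nodes $R$. Components without terminals may be discarded.

*A distribution of cuts.* Let $\mathcal P$ be the polytope of fractional packings in $G_0$ of directed paths that join distinct terminals and have only switches in their interiors. For $P\in\mathcal P$, let $g_P(A)$ be half the total weight of the paths with exactly one end in $A$. This is the cut function of a weighted graph on $R$, and $g_P\le f$. The cut function of every unwinding of $G_0$ has this form.

No $P$ satisfies $g_P\ge f/(2\rho)$ on all sets, since $2\rho g_P$ would then give a cut sparsifier. By the minimax theorem, there is a distribution on sets $A$ with $f(A)>0$ such that $\mathbb E[g_P(A)/f(A)]\le1/(2\rho)$ for all $P$. Reweighting by $1/f(A)$ gives a distribution $\nu$ with

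$$\mathbb E_\nu\,g_P(A)\le\frac{F}{2\rho}\quad\text{for all }P\in\mathcal P,\qquad\text{where }F=\mathbb E_\nu f(A)>0.\tag{9}$$

Let $\sigma=\mathbb E_\nu|A|$, and let $\delta$ be the largest ingress bandwidth of a terminal of $G_0$.

*The topology.* The compute nodes are the points of $R^n$ and a root $v$. A *line* is a set of points obtained by fixing all coordinates but one. On each line, place a copy of $G_0$ with its own switches. Join $v$ to every point by a bidirectional link of bandwidth $\delta$. An unwinding $H$ of this topology unwinds each copy separately, possibly in different ways.

*The requests.* Draw $A_1,\dots,A_n$ independently from $\nu$, and let $X=A_1\times\dots\times A_n$. Exactly $\prod_{j\ne i}|A_j|$ lines in direction $i$ meet $X$. In the copy on each such line, send a flow of value $f(A_i)$ from $A_i$ to $R\setminus A_i$.

A point outside $X$ lies on at most one line meeting $X$. It therefore receives at most $\delta$, which it forwards on its link to $v$. The amounts leaving the points of $X$ define a gather with runtime at most 1 and total size

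$$W=\sum_{i=1}^nf(A_i)\prod_{j\ne i}|A_j|>0,\qquad\mathbb E\,W=nF\sigma^{n-1}.$$

*The price.* In $H$, this gather takes time at least $W/d_H(X)$. The links to $v$ contribute $\delta|X|$ to $d_H(X)$, and each line meeting $X$ contributes a cut of its unwound copy. Whether a line in direction $i$ meets $X$ is independent of $A_i$. So (9) gives

$$\mathbb E\,d_H(X)\le\delta\sigma^n+n\sigma^{n-1}\frac F{2\rho}.$$

Choose $n\ge2\rho\delta\sigma/F$, which does not depend on $H$. Then $\mathbb E\,d_H(X)\le\mathbb E\,W/\rho$. Some outcome has $d_H(X)\le W/\rho$, so the price of $H$ is at least $\rho$. ∎

### Proof of Theorem 13

Scale the bandwidths by an integer so that $2\Phi$ is an integer, where $\Phi=\Phi_G(K')$. In this proof, $f_G$ and $f_H$ refer to the group $K'$. Put $g(A)=2\Phi-f_G(A)$ for nonempty $A\subseteq K'$. Then $g$ is supermodular on intersecting pairs, and $g(K')=2\Phi$.

We first find an integer vector $z$, possibly with negative entries, such that

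$$z(A)\ge g(A)\ \text{ for all nonempty }A\subseteq K',\qquad z(K')=2\Phi.\tag{10}$$

This is a standard uncrossing argument. Start with a large integer vector, and lower each coordinate in turn as far as the inequalities allow. Every node then lies in a set for which equality holds. By supermodularity, equality also holds for the union of two such sets that intersect. So the maximal such sets form a partition $\Pi$ of $K'$, and

$$z(K')=2\Phi|\Pi|-\sum_{A\in\Pi}f_G(A)\le2\Phi.$$

The last step uses the definition of $\Phi$ if $|\Pi|\ge2$, and $f_G(K')=0$ otherwise. Since $z(K')\ge g(K')=2\Phi$, we obtain (10).

Define $p(X)=\max\{z(X\cap K'),z(K'\setminus X)\}$ if $X$ divides $K'$, and $p(X)=0$ otherwise. By (10), $f_G(A)\ge z(K'\setminus A)$ for every nonempty $A$, so $G$ covers $p$.

We check (3). If a corner of $X,Y$ misses $K'$, use Case 1 in the proof of Proposition 3. Otherwise, complement the sets so that $p(X)=z(X\cap K')$ and $p(Y)=z(Y\cap K')$. Both $X\cap Y$ and $X\cup Y$ divide $K'$. Additivity of $z$ then gives $p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$.

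By Lemma 2, some bidirectional unwinding $H$ covers both $p_K$ and $p$. It is lossless on $K$ by Proposition 3. For every partition $\Pi$ of $K'$ into at least two parts,

$$\sum_{A\in\Pi}f_H(A)\ge\sum_{A\in\Pi}\big(2\Phi-z(A)\big)=2\Phi(|\Pi|-1).$$

So $\Phi_H(K')\ge\Phi$. The reverse inequality holds because splitting increases no cut. Undoing the scaling completes the proof. ∎
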